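# Efficient estimation of conditional variance functions in Markov chains by time reversal

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With independent data, a conditional variance function can be estimated at the known-mean rate only if the mean is smooth enough. We show that in a stationary first-order Markov chain this restriction can disappear, because the previous observation can act as a replicate of the next one. For a reversible chain with a spectral gap, and under local moment and density conditions, a simple estimator is asymptotically normal at the known-mean rate, in any dimension $d$, with no condition on the regression function.

For chains on a cube, with joint densities bounded above and away from zero, we prove two optimality results. First, near any smooth reversible chain we find the exact local minimax variance, within the reversible model, for estimating a kernel average of the variance function. It is a step function of the smoothness of the mean, with up to five levels; three critical exponents are excluded. Secondly, without reversibility, the known-mean rate is attainable if and only if $\alpha+\max(\alpha,\gamma)\geqslant\beta d/(2\beta+d)$. Here $\alpha$, $\beta$ and $\gamma$ are the Hölder exponents of the mean, the variance, and the difference between the forward and backward means. Below this threshold we determine the minimax rate when $\max(\alpha,\gamma)\leqslant1$ or the marginal density is known.

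*Some key words:* Conditional variance; Efficiency bound; Local polynomial regression; Markov chain; Minimax rate; Time reversibility; Volatility.

## 1. INTRODUCTION

The conditional variance of a time series measures its volatility and the reliability of its best forecast. It is defined through that forecast, which is unknown. How much must be known about the conditional mean before the conditional variance can be estimated well?

Let $\{X_t\}$ be a strictly stationary first-order Markov chain in $R^d$, observed at times $0,\ldots,n+1$. For a given real function $f$, put $Y_t=f(X_{t+1})$, $m(x)=E(Y_t\mid X_t=x)$ and $\sigma^2(x)=\mathrm{var}(Y_t\mid X_t=x)$. Then

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t, \tag{1·1}$$

where the conditional law of $\varepsilon_t$ may depend on $X_t$. We wish to estimate $\sigma^2(.)$.

Fan & Yao (1998) studied (1·1) for absolutely regular processes with $d=1$ and twice differentiable $m$. They proved that smoothing squared residuals is asymptotically as good as their benchmark, which smooths the true squared errors. For independent data see Hall & Carroll (1989) and Ruppert et al. (1997).

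Later work found the limits of this property for independent data. If $m$ and $\sigma^2$ have Hölder exponents $\alpha$ and $\beta$ and $d=1$, the benchmark rate is attainable only if $2\alpha\geqslant\beta/(2\beta+1)$. This holds for fixed designs (Wang et al., 2008) and for random designs (Shen et al., 2020). The requirement becomes more severe as $d$ grows, even for a constant variance (Robins et al., 2008; Cai, Levine & Wang, 2009; Aronow & Lopatto, 2026; Dobriban et al., 2026). The obstacle is that, without replicates, fine oscillations of $m$ look like noise.

A Markov chain offers information that independent pairs do not. Put $Y_t^*=f(X_{t-1})$ and $m^*(x)=E(Y_t^*\mid X_t=x)$. Past and future are independent given the present, so

$$\sigma^2(x)=\mathrm{cov}(Y_t,\,Y_t-Y_t^*\mid X_t=x). \tag{1·2}$$

The second variable has regression function $m-m^*$, which reflects only the irreversibility of the chain. The chain is reversible if $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. In that case $Y_t$ and $Y_t^*$ are exact replicates given $X_t$, and

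$$\sigma^2(x)=E(R_t\mid X_t=x),\qquad R_t=\tfrac12(Y_t-Y_t^*)^2. \tag{1·3}$$

These identities are elementary, and the integrated form of (1·3) is classical in Markov chain Monte Carlo (Liu, Wong & Kong, 1994). Our purpose is to find what they imply for variance function estimation, and to prove matching lower bounds. We show that, for reversible chains, roughness of the mean affects the efficiency constant but never the rate, and we compute that constant. For general chains we find the exact boundary of the known-mean rate.

The results are stated in § 2. Section 3 relates them to existing estimators, and § 4 gives examples. Conditions and proofs are in the appendices.

## 2. MAIN RESULTS

### 2·1. *The estimator*

Fix a point $x$ and an open cube $U$ centred at $x$. For $a>0$ and $k=\lceil a\rceil-1$, let $\|g\|_a$ be the Hölder norm on $U$. This is the largest of the supremum norms of the derivatives of order at most $k$ and the $(a-k)$-Hölder constants of those of order $k$. Let $\|g\|_0$ be the supremum norm on $U$.

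Let $u(z)$ be the vector of monomials of degree less than $\beta$, with first entry 1. Given a kernel $W$ and bandwidth $h$, define $\hat\sigma^2(x)$ as the first coordinate of the minimiser in $b$ of

$$\sum_{t=1}^n\Big\{R_t-b^{\mathrm T}u\Big(\frac{X_t-x}{h}\Big)\Big\}^2W\Big(\frac{X_t-x}{h}\Big). \tag{2·1}$$

For $\beta=2$ this is local linear regression. No estimate of $m$ is involved.

The equivalent kernel $W_*(z)$ is the first coordinate of $(\int uu^{\mathrm T}W)^{-1}u(z)W(z)$. If $\|\sigma^2\|_\beta<\infty$, then

$$\sigma_h^2\equiv\int W_*(z)\sigma^2(x+hz)\,dz=\sigma^2(x)+O(h^\beta).$$

### 2·2. *Asymptotic normality*

Write $p$ for the marginal density and $\lambda^2(x)=\mathrm{var}(\varepsilon_t^2\mid X_t=x)$.

THEOREM 1. *Suppose that the chain is reversible and that Conditions 1–4 in Appendix 1 are satisfied. Then $(nh^d)^{1/2}\{\hat\sigma^2(x)-\sigma_h^2\}$ converges in distribution to a centred normal law with variance*

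$$p^{-1}(x)\sigma^4(x)\{\tfrac12\lambda^2(x)+1\}\int W_*^2 .$$

*Remark* 1. The conditions do not restrict $m$, which may be discontinuous everywhere. The benchmark replaces $R_t$ in (2·1) by $\{Y_t-m(X_t)\}^2$. It has the same centring, and variance factor $\lambda^2$ in place of $\lambda^2/2+1$. Hence $\hat\sigma^2(x)$ matches the benchmark when the conditional kurtosis is 3, and improves on it when the kurtosis is larger.

### 2·3. *Efficiency*

For the rest of § 2, the state space is $\Omega=[0,1]^d$, $f$ is the first coordinate, and the closure of $U$ lies in the interior of $\Omega$. A chain is specified by the joint density $q$ of $(X_0,X_1)$, both of whose marginals are $p$. Put

$$s_0=\beta d/(2\beta+d).$$

Take $h=n^{-1/(2\beta+d)}$. Smoothers with the same kernel and bandwidth share the bias $\sigma_h^2-\sigma^2(x)$, so we measure efficiency by the accuracy with which $\sigma_h^2$ can be estimated.

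Fix a positive, symmetric, infinitely differentiable density $q_0$ on $\Omega^2$. Let $\mathscr N_n(L)$ consist of the symmetric densities $q$ with

$$\sup|q-q_0|\leqslant1/\log n,\qquad\|m\|_\alpha\leqslant L,\qquad\|\sigma^2\|_\beta\leqslant L.$$

With the infimum taken over all estimators, define

$$\mathscr R_n(L)=\inf_{\tilde\sigma^2}\ \sup_{q\in\mathscr N_n(L)}E\min\{nh^d(\tilde\sigma^2-\sigma_h^2)^2,\,L\}.$$

In the next theorem, $p$, $\sigma$, $\lambda$ and $\rho=\mathrm{corr}(\varepsilon_t,\varepsilon_t^2\mid X_t=x)$ are evaluated at $x$ under $q_0$.

THEOREM 2. *Let $\beta>0$ and $\alpha\geqslant0$, with $\alpha\notin\{s_0/4,s_0/3,s_0/2\}$. Then*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathscr R_n(L)=\lim_{L\to\infty}\limsup_{n\to\infty}\mathscr R_n(L)=p^{-1}\sigma^4\kappa(\alpha)\int W_*^2,$$

*where*

$$\kappa(\alpha)=\begin{cases}\lambda^2/2+1&(0\leqslant\alpha<s_0/4),\\ \lambda^2/2+1-\rho^4&(s_0/4<\alpha<s_0/3),\\ \lambda^2/2+(1-\rho^2)^2&(s_0/3<\alpha<s_0/2),\\ \lambda^2/2&(s_0/2<\alpha\leqslant\beta),\\ \lambda^2(1-\rho^2)/2&(\alpha>\beta).\end{cases} \tag{2·2}$$

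*The estimator (2·1) attains the bound if $\alpha<s_0/4$, and also if $\alpha<s_0/2$ and $\rho=0$.*

To explain the steps, put $e_t=Y_t-m(X_t)$ and $w_t=e_t^2-\sigma^2(X_t)$, and define $e_t^*$ and $w_t^*$ in the same way from $Y_t^*$. Suppressing $t$, let

$$T_0=\tfrac12(w+w^*)-ee^*,\quad T_1=\tfrac12(e+e^*),\quad T_2=ee^*,\quad T_3=\tfrac12(ew^*+we^*),\quad T_4=ww^*.$$

All five have conditional mean zero, and $T_0=R_t-\sigma^2(X_t)$. The last four are therefore possible control variates.

Oscillations of $m$ on scales below $n^{-1/d}$ cannot be learned, and have amplitude up to $n^{-\alpha/d}$. For $k=2,3,4$ they bias an estimate of $T_k$ by their $k$th moment. This is negligible relative to $h^\beta=n^{-s_0/d}$ when $k\alpha>s_0$. The variate $T_1$ can be used when $m$ is smoother than $\sigma^2$.

Accordingly, let $\mathscr K$ contain those $k\in\{2,3,4\}$ with $k\alpha>s_0$, and also 1 if $\alpha>\beta$. We shall prove the theorem with

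$$\sigma^4\kappa(\alpha)=\min_cE\Big\{\Big(T_0-\sum_{k\in\mathscr K}c_kT_k\Big)^2\,\Big|\,X_t=x\Big\}, \tag{2·3}$$

and check that this equals (2·2).

### 2·4. *Irreversible chains*

Fix $L>1$. Let $\mathscr M$ be the class of stationary chains on $\Omega$, reversible or not, with

$$L^{-1}\leqslant q\leqslant L,\qquad\|m\|_\alpha\leqslant L,\qquad\|m-m^*\|_\gamma\leqslant L,\qquad\|\sigma^2\|_\beta\leqslant L.$$

Put

$$s=\alpha+\max(\alpha,\gamma),\qquad r_n=n^{-\beta/(2\beta+d)}+n^{-2/(2+d/\beta+d/s)}.$$

THEOREM 3. *Let $\alpha,\gamma\geqslant0$, $s>0$ and $\beta>0$. There are positive constants $c$ and $C$ such that the following hold for all large $n$.*

(i) *Every estimator has $\sup_{\mathscr M}E\{\tilde\sigma^2-\sigma^2(x)\}^2\geqslant cr_n^2$, even if $p$ is known to be uniform.*

(ii) *Some estimator has $\sup_{\mathscr M}E\{\tilde\sigma^2-\sigma^2(x)\}^2\leqslant Cr_n^2$, provided that $s\geqslant s_0$, or $\max(\alpha,\gamma)\leqslant1$, or $p$ is known.*

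*In particular, for unknown $p$ and every $d$, the rate $n^{-\beta/(2\beta+d)}$ is attainable over $\mathscr M$ if and only if $s\geqslant s_0$.*

*Remark* 2. Exact reversibility is not needed to remove the effect of the mean on the rate. If $\gamma\geqslant s_0$, we may take $\alpha=0$, so that $m$ is merely measurable.

*Remark* 3. Since $s_0<\min(\beta,d/2)$, the theorem gives the minimax rate for all $\alpha$ and $\gamma$ with $s>0$ whenever $d\leqslant2$ or $\beta\leqslant1$. We do not determine the rate when $s<s_0$, $\max(\alpha,\gamma)>1$ and $p$ is unknown. The results of Aronow & Lopatto (2026) for independent data suggest that it may then be slower than $r_n$. The estimators used to prove Theorems 2 and 3 take the smoothness exponents as given.

## 3. OTHER ESTIMATORS

### 3·1. *Residual-based estimators*

The estimator of Fan & Yao (1998) has variance factor $\lambda^2$ when $d=1$ and $\alpha=\beta=2$. By Theorem 2, its efficiency in the reversible model is exactly one half, because it ignores the backward residuals.

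Greenwood & Wefelmeyer (1999) proved that symmetrisation is optimal for linear functionals of a reversible chain. The fourth line of (2·2) is a local counterpart of their result. The first three lines arise because the variance is quadratic in a mean that cannot be resolved. To attain the bounds we centre different factors with independent pilot estimates, as in Newey & Robins (2018).

### 3·2. *Difference-based estimators*

Estimating a variance from true replicates is an old device; Johnson et al. (2024) give a recent use in prediction. Without replicates, one may difference responses at neighbouring design points (Müller, Schick & Wefelmeyer, 2003; Robins et al., 2008). For independent data and $d=1$, Shen et al. (2020) showed that this gives the minimax rate

$$n^{-\beta/(2\beta+1)}+n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}.$$

This is $r_n$ with $\gamma\leqslant\alpha$. Whenever it is slower than the known-mean rate, any $\gamma>\alpha$ makes $r_n$ faster by a power of $n$.

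Our upper bounds in Theorem 3 apply spatial differencing, or the second-order estimator of Robins et al. (2008), to the covariance (1·2). The lower bounds use random perturbations with two amplitudes, as in Robins et al. (2009). Bumps whose squares sum to one, and factorisation over clusters of design points, also appear in Aronow & Lopatto (2026). Here each response is also the next design point, so we cannot condition on the design, and the perturbed chain must remain stationary. Lemma 3 handles both difficulties and gives the rates and the exact constants together.

## 4. APPLICATIONS

*Example* 1. Stationary scalar diffusions, including the usual one-factor interest rate models, are reversible (Hansen & Scheinkman, 1995). Thus (1·3) holds exactly at every sampling interval, whatever the drift. The estimand is the variance over one sampling interval, not the infinitesimal volatility.

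For a diffusion reflected in $[0,1]$, with smooth coefficients and positive volatility, sampled at a fixed interval, $q$ is smooth and positive. Theorem 1 and the estimators of Theorem 2 then apply. The lower bound in Theorem 2 concerns all nearby reversible chains, not only diffusions.

*Example* 2. Let $\{S_t\}$ be a stationary reversible chain on an arbitrary space, such as an equilibrium system with many coordinates. Suppose that we record only $f(S_t)$ and a summary $X_t$ of $S_t$. Applying (1·3) to $\{S_t\}$ gives

$$E\big[\tfrac12\{f(S_{t+1})-f(S_{t-1})\}^2\mid X_t\big]=E\big[\mathrm{var}\{f(S_{t+1})\mid S_t\}\mid X_t\big].$$

The mean squared error of the best forecast based on the full state is thus an ordinary regression function of recorded variables. Neither the state nor that forecast needs to be available.

## APPENDIX 1

### *Regularity conditions*

The following conditions are used in Theorem 1. Throughout, $c$ and $C$ denote positive constants whose values may change, and distances in $R^d$ are in the maximum norm.

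*Condition* 1. The density $p$ exists on $U$ and is continuous and positive at $x$. Also $\|\sigma^2\|_\beta<\infty$, $\sigma^2(x)>0$, and $\lambda^2$ is continuous at $x$. For some $\epsilon>0$, $E(|e_t|^{4+2\epsilon}\mid X_t=y)$ is bounded on $U$.

*Condition* 2. The kernel $W$ is a bounded density with compact support.

*Condition* 3. For some $\bar\rho<1$ and all square-integrable $g$,

$$\mathrm{var}[E\{g(X_1)\mid X_0\}]\leqslant\bar\rho^2\,\mathrm{var}\{g(X_1)\}.$$

Further, $\sup_y\mathrm{pr}(|X_1-x|\leqslant r\mid X_0=y)\to0$ as $r\to0$.

*Condition* 4. As $n\to\infty$, $nh^d\to\infty$ and $nh^{2\beta+d}=O(1)$.

Theorem 2 also uses Condition 2. In Theorems 2 and 3, Condition 3 holds automatically and uniformly. Indeed, the transition density from $y$ to $z$ is bounded above, and is at least $(1-\bar\rho)p(z)$ for some $\bar\rho<1$. The kernel is therefore a mixture of independent sampling from $p$ and, with weight $\bar\rho$, another kernel preserving $p$. It also follows that stretches of the chain $k$ steps apart are independent up to an error $\bar\rho^k$ in total variation.

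## APPENDIX 2

### *Proofs*

Write $\xi_t=(X_{t-1},X_t,X_{t+1})$.

LEMMA 1. *Under the first part of Condition 3,*

$$\mathrm{var}\Big\{\sum_{t=1}^NG(\xi_t)\Big\}\leqslant CN\,\mathrm{var}\{G(\xi_0)\}.$$

*More generally, take $\ell$ independent stationary stretches of $N$ triples. Let $\bar H$ be the average of $H(\xi^1,\ldots,\xi^\ell)$ over all choices of one triple from each. Then*

$$\mathrm{var}(\bar H)\leqslant\sum_{\emptyset\neq I\subset\{1,\ldots,\ell\}}(C/N)^{|I|}E\{E(H\mid\xi^i,\,i\in I)^2\}.$$

*Proof.* For $k\geqslant2$, the Markov property shows that $\mathrm{cov}\{G(\xi_0),G(\xi_k)\}$ is the covariance of $E\{G(\xi_0)\mid X_1\}$ and $E\{G(\xi_k)\mid X_{k-1}\}$. Its modulus is at most $\bar\rho^{k-2}\mathrm{var}\{G(\xi_0)\}$. Summation gives the first claim.

For the second, take the Hoeffding decomposition $H-EH=\sum_IH_I$. The averages of the $H_I$ are orthogonal because the stretches are independent. Apply the first claim successively in each coordinate of $I$, and use $EH_I^2\leqslant E\{E(H\mid\xi^i,i\in I)^2\}$. □

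LEMMA 2. *Let the chain depend on $n$ and satisfy Condition 3 uniformly, with $h\to0$ and $nh^d\to\infty$. Suppose that $G_t=G_n(\xi_t)$ vanishes outside the event $\{|X_t-x|\leqslant Ch\}$, and that this event has probability $O(h^d)$. If*

$$EG_t=0,\qquad E|G_t|^{2+\epsilon}=O(h^d),\qquad h^{-d}EG_t^2\to v,$$

*then $(nh^d)^{-1/2}\sum_{t=1}^nG_t\to N(0,v)$ in distribution.*

*Proof.* Put $b_t=E(G_t\mid X_{t-1},X_t)$, $a_t=G_t-b_t$ and $g_t=E(b_t\mid X_{t-1})$. The Cauchy–Schwarz inequality and Condition 3 give $Eg_t^2=o(h^d)$.

The variables $\eta_t=a_{t-1}+b_t-g_t$ are martingale differences for the natural filtration. By Lemma 1,

$$\sum G_t-\sum\eta_t=a_n-a_0+\sum g_t=o_p\{(nh^d)^{1/2}\}.$$

The product $a_{t-1}b_t$ vanishes unless both $X_{t-1}$ and $X_t$ are within $Ch$ of $x$, an event of probability $o(h^d)$. Hölder's inequality gives $E|a_{t-1}b_t|=o(h^d)$. Hence $h^{-d}E\eta_t^2\to v$.

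Since $E|\eta_t|^{2+\epsilon}=O(h^d)$, we have $(nh^d)^{-1/2}\max_t|\eta_t|\to0$ in mean square. For fixed $K$, the sum $\sum\eta_t^21(|\eta_t|>K)$ has mean at most $Cnh^dK^{-\epsilon}$. The complementary sum has variance at most $CK^2nh^d$, by Lemma 1. Thus $(nh^d)^{-1}\sum\eta_t^2\to v$ in probability. These are the conditions of the martingale central limit theorem of McLeish (1974). □

*Proof of Theorem* 1. Abbreviate the weight and the regressor in (2·1) to $W_t$ and $u_t$. By Lemma 1,

$$(nh^d)^{-1}\sum W_tu_tu_t^{\mathrm T}\to p(x)\int uu^{\mathrm T}W$$

in probability, and the limit is positive definite.

Where $W_t\neq0$, Taylor expansion gives $R_t=b^{\mathrm T}u_t+r(X_t)+T_{0,t}$, with $b_1=\sigma^2(x)$ and $|r|\leqslant Ch^\beta$. Lemma 1 also gives

$$(nh^d)^{-1}\sum W_tu_tr(X_t)=p(x)\int W(z)u(z)r(x+hz)\,dz+o_p(h^\beta),$$

$$(nh^d)^{-1}\sum W_tu_tT_{0,t}=O_p\{(nh^d)^{-1/2}\}.$$

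The kernel $W_*$ reproduces polynomials of degree less than $\beta$. Using Condition 4, we obtain

$$\hat\sigma^2(x)-\sigma_h^2=\mathscr A(T_0)+o_p\{(nh^d)^{-1/2}\},\qquad\mathscr A(G)\equiv\frac1{nh^dp(x)}\sum_tW_*\Big(\frac{X_t-x}h\Big)G_t. \tag{A2·1}$$

Given $X_t$, the errors $e_t$ and $e_t^*$ are independent and identically distributed. Hence $E(T_{0,t}\mid X_t)=0$ and $E(T_{0,t}^2\mid X_t)=\sigma^4(X_t)\{\lambda^2(X_t)/2+1\}$. Lemma 2 completes the proof. □

We next construct the perturbations used in both lower bounds. Let $q_0$ be smooth, positive and symmetric, with marginal $p$, mean function $m_0$ and variance function $\sigma_0^2$. Put

$$F(z)=\big(f(z)-m_0(x),\ \{f(z)-m_0(x)\}^2-\sigma_0^2(x)\big)^{\mathrm T}.$$

Fix an interior point $x'$ of $\Omega$ outside the closure of $U$. Choose a smooth $\phi:\Omega\to R^2$, vanishing near $x$ and near $x'$, with

$$\int\phi=0,\qquad\int\phi F^{\mathrm T}=I_2. \tag{A2·2}$$

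This is possible because $1$, $f$ and $f^2$ are linearly independent on every open set.

Let $Q$ be a cube centred at $x$ with side of order $h$. Let $\iota(y)=x'+\Lambda(y-x)$, where $\Lambda\geqslant1$ and $\Lambda h\to0$, and put $Q'=\iota(Q)$. Extend any bounded $A:Q\to R^2$ to a function $\bar A$ on $\Omega$ by setting $\bar A\{\iota(y)\}=-\Lambda^{-d}A(y)$, and $\bar A=0$ outside $Q\cup Q'$. Then $\int\bar A=0$. For two such functions define

$$q(y,z)=q_0(y,z)+\bar A(y)^{\mathrm T}\phi(z)+\phi(y)^{\mathrm T}\bar B(z). \tag{A2·3}$$

For small $A$ and $B$ this is a density, and both its marginals are exactly $p$. It is symmetric if $A=B$. For large $n$, $\phi$ vanishes on $Q\cup Q'$.

Given smooth functions $\mu$ and $v$ supported in $Q$, put $\tilde m=m_0-m_0(x)$ and take

$$A=p\,(\mu,\ v+2\tilde m\mu+\mu^2)^{\mathrm T}. \tag{A2·4}$$

Integrating (A2·3) against $F$ shows that, on $U$,

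$$m=m_0+\mu,\qquad m^*=m_0+B_1/p,\qquad\sigma^2=\sigma_0^2+v, \tag{A2·5}$$

apart from remainders supported where $\phi\neq0$. The remainders are finite sums of fixed smooth functions with coefficients $O(h^d)$. They vanish on a fixed neighbourhood of $x$ and tend to zero in every Hölder norm.

Now let $V=(A,B)$ be a random field whose law depends on a real parameter $\theta$. Draw $V$ once and run the stationary chain (A2·3). Let $I_n(\theta)$ be the Fisher information in $X_0,\ldots,X_{n+1}$, with $V$ unobserved. Define

$$\dot A(y)=\partial_\theta EA(y),\qquad\dot B(y)=\partial_\theta EB(y),\qquad\dot M(y)=\partial_\theta E\{A(y)B(y)^{\mathrm T}\},$$

$$\Gamma=\sup_Q(|\dot A|+|\dot B|+|\dot M|),\qquad J(y)=\int\frac{\phi(z)\phi(z)^{\mathrm T}}{p(y)q_0(y,z)}\,dz.$$

LEMMA 3. *Suppose that, uniformly in $\theta$:*

(a) *$|V|\leqslant\tau$, where $\tau$ is below a sufficiently small constant depending on $q_0$ and $\phi$;*

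(b) *the restrictions of $V$ to sets at distance at least $2\delta$ are independent, and $n(\Lambda\delta)^d\to0$;*

(c) *every product moment of order $k$ of coordinates of $V$, at arbitrary points, has a continuous $\theta$-derivative bounded by $C^k\Delta$.*

*Then, for large $n$,*

$$I_n(\theta)\leqslant n\int_Qp\{\dot A^{\mathrm T}J\dot A+\dot B^{\mathrm T}J\dot B+\mathrm{tr}(\dot M^{\mathrm T}J\dot MJ)\}+C(\tau+\Lambda^{-d}+n^{-1})nh^d\Gamma^2+Cn^2(\Lambda^2h\delta)^d\Delta^2.$$

*Proof.* Call $t$ a visit if $X_t\in Q\cup Q'$. Its site $y_t\in Q$ is $X_t$ or $\iota^{-1}(X_t)$, respectively.

At most one of the two perturbations in (A2·3) is nonzero at any $(y,z)$. Given $V$, the likelihood ratio with respect to $q_0$ is therefore a product, over visits, of an entrance factor $1+c_t^{*\mathrm T}B(y_t)$ and an exit factor $1+c_t^{\mathrm T}A(y_t)$. When $X_t\in Q$,

$$c_t^*=\frac{\phi(X_{t-1})}{q_0(X_{t-1},X_t)},\qquad c_t=\frac{\phi(X_{t+1})}{q_0(X_t,X_{t+1})}.$$

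When $X_t\in Q'$, both are multiplied by $-\Lambda^{-d}$. There is no entrance factor at time 0 and no exit factor at time $n+1$. By (a), all factors lie in $[\frac12,\frac32]$.

Join two visits if their sites are less than $2\delta$ apart. By (b), the mixture likelihood ratio of any initial stretch of data factorises over the connected components of its visits. Each new observation creates at most one nontrivial factor $\Phi'$. It multiplies the mixture likelihood ratio by $E_V(\Phi\Phi')/E_V(\Phi)$, where $\Phi$ is the product of the earlier factors in the same component and $E_V$ averages over $V$ with the data fixed.

The $\theta$-derivatives of the logarithms of these ratios are the conditional scores, and are martingale differences. Thus $I_n(\theta)$ is the expected sum over visits of $s_t^{*2}+s_t^2$, where $s_t^*$ and $s_t$ are the entrance and exit scores. Let $k_t$ be the number of earlier visits connected to $t$ in the graph of visits up to time $t$.

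*Visits with $k_t\geqslant1$.* The products above have at most $2k_t+2$ factors. Expanding them and using (c) gives $|s_t^*|+|s_t|\leqslant C^{k_t}\Delta$.

If $k_t\geqslant j$, some $j$ earlier visits form a tree with $t$. Any $j+1$ observations have joint density at most $C^{j+1}$. The points that can be joined to a given visit occupy volume at most $C(\Lambda\delta)^d$. Counting labelled trees, we obtain

$$\mathrm{pr}(t\text{ is a visit},\,k_t\geqslant j)\leqslant\binom{n+1}j(j+1)^{j-1}C^{j+1}(\Lambda h)^d(\Lambda\delta)^{dj}\leqslant C(\Lambda h)^d\{Cn(\Lambda\delta)^d\}^j.$$

Since $n(\Lambda\delta)^d\to0$, summation over $j\geqslant1$ and $t$ bounds the contribution of these visits by $Cn^2(\Lambda^2h\delta)^d\Delta^2$.

*Visits with $k_t=0$.* Only the two factors at $y_t$ are involved. For $X_t\in Q$, differentiation gives

$$s_t^*=c_t^{*\mathrm T}\dot B+O(\tau\Gamma),\qquad s_t=c_t^{\mathrm T}\dot A+c_t^{\mathrm T}\dot Mc_t^*+O(\tau\Gamma).$$

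For an upper bound, sum the squares of these expressions over all visits to $Q$. The density of $\xi_t$ is $1+O(\tau)$ times its density under $q_0$. Under $q_0$ and given $X_t=y$, the vectors $c_t$ and $c_t^*$ are independent, with mean zero and covariance $J(y)$. This gives the integral in the lemma, with error $O(\tau nh^d\Gamma^2)$.

For $X_t\in Q'$ the scores are $O(\Lambda^{-d}\Gamma)$, and contribute $O(\Lambda^{-d}nh^d\Gamma^2)$. The two end times contribute $O(h^d\Gamma^2)$. □

We combine Lemma 3 with the van Trees inequality (Gill & Levit, 1995). Let $\pi$ be a smooth prior density on a compact interval, vanishing at the ends and with finite Fisher information $I(\pi)$. For a continuously differentiable estimand $\chi(\theta)$ and any estimator $\tilde\chi$,

$$\int E_\theta\{\tilde\chi-\chi(\theta)\}^2\pi(\theta)\,d\theta\geqslant\frac{(\int\chi'\pi)^2}{\int I_n\pi+I(\pi)}. \tag{A2·6}$$

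Our mixture densities are positive and smooth in $\theta$, so the inequality applies. We write $g_h(y)=g\{(y-x)/h\}$.

*Proof of Theorem* 2. Put $\Delta=h^\beta=(nh^d)^{-1/2}=n^{-s_0/d}$.

*Evaluation of* (2·3). Rescale so that $\sigma=1$. The variables $(w+w^*)/2$ and $T_1$ are orthogonal to $T_2$, $T_3$ and $T_4$. The first has variance $\lambda^2/2$ and correlation $\rho$ with $T_1$. The variable $T_2$ has variance 1 and correlation $\rho^2$ with $T_4$.

Let $e_\perp$ be the residual of $e$ after projection on $w$. The residual of $T_2$ after projection on $T_3$ and $T_4$ is $e_\perp e_\perp^*$, whose variance is $(1-\rho^2)^2$. The five lines of (2·2) now correspond to $\mathscr K=\emptyset$, $\{4\}$, $\{3,4\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$.

*Upper bound.* The loss is bounded and continuous. It suffices to construct an estimator with the stated normal limit along every sequence $q_n\in\mathscr N_n(L)$.

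Along such a sequence, the marginal density and conditional moments converge, uniformly within distance $Ch$ of $x$, to their values at $x$ under $q_0$. The proof of (A2·1) therefore applies unchanged, with the value of $p(x)$ under $q_0$ in $\mathscr A$. Together with Lemma 2, this settles the case $\mathscr K=\emptyset$. It also gives the last assertion of the theorem.

Suppose that $\mathscr K\neq\emptyset$, so that $\alpha>0$. From the start of the record take five pilot samples, each of $N=\lfloor n/\log^4n\rfloor$ triples. Leave gaps of $\lceil\log^2n\rceil$ steps between successive triples and before the remaining data. This uses $o(n)$ observations. Up to an error $o(1)$ in total variation, the pilot triples are independent of each other and of the remaining data, and we treat them as such. Compute $\hat\sigma^2(x)$ and $\mathscr A$ from the remaining data.

With the fifth sample, fit a polynomial $\tilde v$ of degree less than $\beta$ to $R_t$ by least squares, on a cube of side $Ch$ containing the kernel window. Then $d_0=\sigma^2-\tilde v$ is $O_p(\Delta\log^2n)$ uniformly on the window.

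Assume first that $\alpha\leqslant\beta$. Cover the window by disjoint cubes of side $\delta=n^{-(1-\epsilon)/d}$. Choose $\epsilon>0$ so small that $\delta=o(h)$ and $\delta^{k\alpha}=o(\Delta)$ for all $k\in\mathscr K$. With pilot sample $i=1,\ldots,4$, fit a polynomial of degree less than $\alpha$ to $Y_t$ in each cube. Call the result $\hat m_i$, and put $d_i=m-\hat m_i$.

As $N\delta^d$ grows like a power of $n$, Bernstein's inequality shows that, with probability tending to one, all the normalised design matrices are uniformly well conditioned. Condition on such designs. The $d_i$ are then independent across samples and cubes. Each has pointwise mean $O(\delta^\alpha)$ and variance $O(\zeta^2)$, where $\zeta^2=(N\delta^d)^{-1}$.

Let $\omega$ be a function supported on the window with $|\omega|\leqslant Ch^{-d}$. For $k\in\mathscr K$, the integral of $\omega$ times a product of $k$ distinct members of $d_1,\ldots,d_4$ has conditional mean $O(\delta^{k\alpha})=o(\Delta)$. Its conditional variance is at most

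$$C(\delta/h)^d\zeta^2(\zeta^2+\delta^{2\alpha})^{k-1}=C(Nh^d)^{-1}(\zeta^2+\delta^{2\alpha})^{k-1}=o(\Delta^2). \tag{A2·7}$$

Hence each such integral is $o_p(\Delta)$.

If $\alpha>\beta$, use instead a single cube centred at $x$, with side $\delta=hn^\epsilon$. For small $\epsilon$, $\delta^\alpha+\zeta=o(\Delta)$, so $\sup|d_i|=o_p(\Delta)$ for $i=1,\ldots,4$. The same conclusion then holds for every $k\geqslant1$.

Put $\hat e_i=Y_t-\hat m_i(X_t)$, $\hat e_i^*=Y_t^*-\hat m_i(X_t)$, $\hat w=\hat e_1\hat e_2-\tilde v(X_t)$ and $\hat w^*=\hat e_3^*\hat e_4^*-\tilde v(X_t)$. Define

$$\hat T_1=\tfrac12(\hat e_1+\hat e_1^*),\quad\hat T_2=\hat e_1\hat e_2^*,\quad\hat T_3=\tfrac12(\hat e_1\hat w^*+\hat w\hat e_3^*),\quad\hat T_4=\hat w\hat w^*.$$

Given the pilots and $X_t$, their means are respectively

$$d_1,\qquad d_1d_2,\qquad\tfrac12\{d_1(d_0+d_3d_4)+(d_0+d_1d_2)d_3\},\qquad(d_0+d_1d_2)(d_0+d_3d_4).$$

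Every term containing $d_0$ has a further factor whose average modulus over the window is $O_p(n^{-c})$, so it integrates against $\omega$ to $o_p(\Delta)$. For $k\in\mathscr K$, the other terms were treated above. Thus, given the pilots, $\mathscr A(\hat T_k-T_k)$ has mean $o_p(\Delta)$.

The same moment bounds show that the window average of $E\{(\hat T_k-T_k)^2\mid X_t,\text{pilots}\}$ is $o_p(1)$. By Lemma 1, the conditional variance of $\mathscr A(\hat T_k-T_k)$ is $o_p(\Delta^2)$. With $c_k$ the minimisers in (2·3), we conclude that

$$\hat\sigma^2(x)-\sum_{k\in\mathscr K}c_k\mathscr A(\hat T_k)-\sigma_h^2=\mathscr A\Big(T_0-\sum_{k\in\mathscr K}c_kT_k\Big)+o_p(\Delta).$$

Lemma 2 gives the required limit.

*Lower bound.* Work first under $q_0$, conditionally on $X_t=x$. Then $F=F(X_{t+1})=(e,w)^{\mathrm T}$ and $F^*=F(X_{t-1})$ are independent and centred, with a common nonsingular covariance matrix $\Sigma$.

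Let $S$ be the minimising residual in (2·3) divided by $\sigma^4\kappa(\alpha)$, and put $b_k=E(ST_k)$. Then

$$b_0=1,\qquad b_k=0\quad(k\in\mathscr K),\qquad ES^2=\{\sigma^4\kappa(\alpha)\}^{-1}.$$

Since $S$ lies in the span of $T_0,\ldots,T_4$, it is determined by these five inner products:

$$S=a^{\mathrm T}\Sigma^{-1}(F+F^*)+F^{\mathrm T}\Sigma^{-1}M\Sigma^{-1}F^*,\qquad a=\begin{pmatrix}b_1\\1+b_2\end{pmatrix},\quad M=\begin{pmatrix}b_2&b_3\\b_3&b_4\end{pmatrix}.$$

Consequently,

$$2a^{\mathrm T}\Sigma^{-1}a+\mathrm{tr}(M\Sigma^{-1}M\Sigma^{-1})=\{\sigma^4\kappa(\alpha)\}^{-1}. \tag{A2·8}$$

The function $\phi^0(z)=q_0(x,z)\Sigma^{-1}F(z)/p(x)$ satisfies (A2·2) and gives $p^2(x)J(x)=\Sigma^{-1}$. Cut it off smoothly near $x$ and $x'$, and restore (A2·2) by a small correction supported elsewhere. This gives an admissible $\phi$ with $p^2(x)J(x)$ arbitrarily close to $\Sigma^{-1}$.

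Let $g$ be smooth with compact support. Let $\psi$ be smooth and supported in the open unit cube, with $0\leqslant\psi\leqslant1$ and $\psi=1$ on all but a small fraction of that cube.

Suppose that $2\alpha<s_0$, and let $K$ be the largest $k\leqslant4$ with $k\alpha<s_0$. Choose $\alpha'>\alpha$ and $\epsilon>0$ with $K\alpha'(1+\epsilon)<s_0$, and put

$$\delta=n^{-(1+\epsilon)/d},\qquad\tau=\delta^{\alpha'},\qquad\Lambda=\log n.$$

Then $\Delta/\tau^K\to0$. Let $Q$ contain the support of $g_h$ and be a union of cubes of side $\delta$. Write $\psi_j$ for $\psi$ rescaled to the $j$th cube, and $g_j$ for the value of $g_h$ at its centre.

Choose polynomials $P_k$ with $\frac12\int_{-1}^1P_k(z)z^i\,dz=1(i=k)$ for $0\leqslant i\leqslant4$. Let the $Z_j$ be independent, with densities

$$\tfrac12\Big\{1+\theta\Delta g_j\sum_{k=2}^Kb_k\tau^{-k}P_k(z)\Big\}\qquad(|z|\leqslant1).$$

For $|\theta|\leqslant\Theta$, with $\Theta$ fixed, these are positive for large $n$. In (A2·3) and (A2·4) take $B=A$, with

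$$\mu=\theta\Delta b_1g_h+\tau\sum_jZ_j\psi_j,\qquad v=\theta\Delta g_h.$$

If $2\alpha>s_0$, then $b_2=b_3=b_4=0$. In that case omit the random sum and take $\delta=n^{-2}$, again with $\Lambda=\log n$.

The random sum has $\alpha$-norm tending to zero, and $b_1=0$ if $\alpha>\beta$. By (A2·5), all these chains belong to $\mathscr N_n(L)$ for a sufficiently large fixed $L$ and all large $n$.

Conditions (a) and (b) of Lemma 3 hold, with a bound on $|V|$ that tends to zero. A product of $k$ coordinates of $V$ is a polynomial of degree at most $2k$ in $\theta\Delta$ and the $\tau Z_j$, whose coefficients have absolute sum at most $C^k$. Moreover, $|\partial_\theta E(\tau Z_j)^i|\leqslant C\Delta$ for every $i$. This proves (c).

On the $j$th cube we have, uniformly,

$$\partial_\theta E\mu=\Delta b_1g_h,\qquad\partial_\theta E\mu^k=\Delta b_kg_h\psi_j^k+o(\Delta)\quad(k=2,3,4).$$

Also $\tilde m=O(h)$ on $Q$. Thus $\Gamma=O(\Delta)$. Where $\psi_j=1$, or everywhere if the random sum is omitted,

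$$\dot A=\dot B=p\Delta g_ha+o(\Delta),\qquad\dot M=p^2\Delta g_hM+o(\Delta).$$

The last term in Lemma 3 is $O(n\delta^d\Lambda^{2d})=o(1)$, and the middle term is also $o(1)$. By (A2·8), for any $\epsilon'>0$ we can choose $\phi$ and $\psi$ so that

$$\limsup_{n\to\infty}\sup_{|\theta|\leqslant\Theta}I_n(\theta)\leqslant\frac{p(x)\int g^2}{\sigma^4\kappa(\alpha)}+\epsilon'.$$

By (A2·5), $\sigma_h^2$ equals a constant plus $\theta\Delta\int W_*g$, whatever the $Z_j$. Projecting an estimator on the range of this function cannot increase its error, and makes the truncation of the loss inactive for large $L$. Apply (A2·6) with a prior on $[-\Theta,\Theta]$ having $I(\pi)=C/\Theta^2$. This gives

$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathscr R_n(L)\geqslant\frac{(\int W_*g)^2}{p(x)\int g^2/\{\sigma^4\kappa(\alpha)\}+\epsilon'+C/\Theta^2}.$$

Let $\epsilon'\to0$, $\Theta\to\infty$, and $g\to W_*$ in $L^2$. □

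*Proof of Theorem* 3(i). If $\gamma<\alpha$, the construction for $\gamma=\alpha$ applies, so assume that $\gamma\geqslant\alpha$. Take $q_0=1$, $\Lambda=1$ and $\theta\in[0,1]$. Let $g$ be smooth and compactly supported, with $g(0)=1$.

First let $h=n^{-1/(2\beta+d)}$ and $A=B=(0,\,c\theta h^\beta g_h)^{\mathrm T}$. For small $c$, these chains belong to $\mathscr M$. Lemma 3 with $\delta=n^{-2}$ gives $I_n=O(1)$, and (A2·6) gives a lower bound of order $h^{2\beta}$. This proves the claim when $s\geqslant s_0$.

Now let $s<s_0$, and define $h$ and $\delta$ by

$$h^\beta=\delta^s=n^{-2/(2+d/\beta+d/s)}. \tag{A2·9}$$

Then $\delta=o(h)$, $n\delta^d\to0$ and $n^2h^d\delta^{d+2s}=1$.

Choose a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_j\psi^2(y-j)=1$, the sum being over the integer lattice. With independent symmetric signs $Z_j$, put $Z(y)=\sum_jZ_j\psi(y/\delta-j)$. Then $EZ(y)=EZ^3(y)=0$ and $EZ^2(y)=1$. The derivatives of $g_hZ$ of order $k$ are $O(\delta^{-k})$.

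Put $\tau=c\delta^\alpha$, $\eta=c\delta^\gamma$ and $\tau_\theta=\tau+\theta\eta$. Define $A$ by (A2·4), and take

$$\mu=\tau_\theta g_hZ,\qquad v=(\tau^2-\tau_\theta^2)g_h^2,\qquad B=(\tau^2\tau_\theta^{-1}g_hZ,\ 0)^{\mathrm T}.$$

Here $|\tau_\theta-\tau^2/\tau_\theta|\leqslant2\eta$ and $|\tau^2-\tau_\theta^2|\leqslant3c^2h^\beta$. By (A2·5), every realisation belongs to $\mathscr M$ when $c$ is small and $n$ is large.

The forward amplitude increases with $\theta$ while the backward amplitude decreases, and their product is constant. Specifically,

$$EA=(0,\,\tau^2g_h^2)^{\mathrm T},\qquad EB=0,\qquad E(AB^{\mathrm T})=\mathrm{diag}(\tau^2g_h^2,\,0).$$

None of these depends on $\theta$, so $\Gamma=0$.

Since $|V|\leqslant C\tau$ and $|\partial_\theta V|\leqslant C\eta$, moments of order $k\geqslant2$ have derivatives at most $C^k\tau\eta$. Lemma 3 therefore applies with $\Delta=\tau\eta$, and gives

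$$I_n\leqslant Cn^2h^d\delta^d(\tau\eta)^2=O(1).$$

The derivative of $\sigma^2(x)$ in $\theta$ is $-2\tau_\theta\eta$, whose modulus is at least $2c^2\delta^s$. The claim follows from (A2·6). □

*Proof of Theorem* 3(ii). If $\gamma\geqslant\alpha$, put $D_t=Y_t-Y_t^*$. Otherwise put $D_t=Y_t$ and replace $\gamma$ by $\alpha$. In both cases $\gamma>0$, $s=\alpha+\gamma$, and $a(y)=E(D_t\mid X_t=y)$ has $\|a\|_\gamma\leqslant L$. By (1·2), $\mathrm{cov}(Y_t,D_t\mid X_t)=\sigma^2(X_t)$.

We use a fixed number of stretches of the record, with lengths and separating gaps of order $n$. All estimators are truncated to $[0,1]$. Treating the stretches as independent then changes the risk by an exponentially small amount.

Let $Q$ be the cube of side $h$ centred at $x$, partitioned into cells of side $\delta$. If $s\geqslant s_0$, take $h\asymp n^{-1/(2\beta+d)}$ and $\delta\asymp n^{-1/d}$. Otherwise use (A2·9), rounded so that $h/\delta$ is an integer. In both cases $\delta=o(h)$.

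*Unknown $p$.* Let $\ell-1$ be the dimension of the space of polynomials of degree less than $\gamma$. Take one observation $(X^i,Y^i,D^i)$ from each of $\ell$ stretches, and let $\chi$ indicate that all the $X^i$ lie in the same cell.

There is a unit vector $\omega\in R^\ell$, depending measurably on the $X^i$, such that $\sum\omega_iP(X^i)=0$ for every polynomial $P$ of degree less than $\gamma$. Put

$$T=\Big(\sum\omega_iY^i\Big)\Big(\sum\omega_iD^i\Big),\qquad\bar u=\sum\omega_i^2u\{(X^i-x)/h\}.$$

When $\chi=1$, Taylor expansion gives

$$E(T\mid X^1,\ldots,X^\ell)=\sum\omega_i^2\sigma^2(X^i)+\sum\omega_im(X^i)\sum\omega_ia(X^i)=\bar u^{\mathrm T}b+O(h^\beta+\delta^s), \tag{A2·10}$$

where $b$ is bounded and $b_1=\sigma^2(x)$. Regress $T$ on $\bar u$ over all tuples with $\chi=1$, and take the first coefficient as the estimator. Set it to zero if the regression is singular.

Let $\hat G$ and $\hat z$ be the averages of $\chi\bar u\bar u^{\mathrm T}$ and $\chi\bar u(T-\bar u^{\mathrm T}b)$, each divided by $E\chi\asymp h^d\delta^{d(\ell-1)}$. The error in the coefficient vector is $\hat G^{-1}\hat z$.

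All cells have comparable probabilities, and $\bar u$ differs by $O(\delta/h)$ from the value of $u\{(.-x)/h\}$ at the cell centre. A Riemann sum shows that the eigenvalues of $E\hat G$ are bounded below. By (A2·10), $|E\hat z|\leqslant C(h^\beta+\delta^s)$.

The summands are bounded by $C\chi$, and for $|I|=k$,

$$E\{E(\chi\mid X^i,\,i\in I)^2\}\leqslant C(E\chi)^2h^{-d}\delta^{-d(k-1)}.$$

By Lemma 1, the entries of $\hat G$ and $\hat z$ have variances at most $Cv_n$, where

$$v_n=(nh^d)^{-1}\max\{1,(n\delta^d)^{1-\ell}\}.$$

By Chebyshev's inequality, $\hat G^{-1}$ is bounded outside an event of probability at most $Cv_n$. The mean squared error is therefore at most $C(h^{2\beta}+\delta^{2s}+v_n)$. This is $O(r_n^2)$ if $s\geqslant s_0$. It is also $O(r_n^2)$ if $\gamma\leqslant1$, since then $\ell=2$.

*Known $p$.* Let $K$ vanish outside $Q$ and, on $Q$, be the polynomial of degree less than $\beta$ such that $\int KP=P(x)$ for all polynomials $P$ of degree less than $\beta$. Then $|K|\leqslant Ch^{-d}$.

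Let $\Pi$ be the orthogonal projection in $L^2(Q)$ on functions that are polynomials of degree at most $\lceil\beta\rceil+\lceil\gamma\rceil$ in each cell. Its kernel is $O(\delta^{-d})$ and vanishes unless both arguments lie in the same cell. Using two stretches, average

$$H=\frac{K(X^1)Y^1}{p(X^1)}\Big\{D^1-\frac{\Pi(X^1,X^2)D^2}{p(X^2)}\Big\}.$$

Its expectation is

$$EH=\int K\sigma^2+\int_Q\{Km-\Pi(Km)\}(a-\Pi a)=\sigma^2(x)+O(h^\beta+\delta^s),$$

because the two factors in the second integral are $O(h^{-d}\delta^\alpha)$ and $O(\delta^\gamma)$.

The conditional expectation of $H$ given either observation has second moment $O(h^{-d})$, and $EH^2=O(h^{-d}\delta^{-d})$. By Lemma 1, the variance of the average is

$$O\{(nh^d)^{-1}+(n^2h^d\delta^d)^{-1}\}=O(r_n^2).$$

This proves (ii). The last assertion of the theorem follows because $r_n=O(n^{-\beta/(2\beta+d)})$ exactly when $s\geqslant s_0$. □
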